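\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}

\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Step}{\mathcal{S}}
\newcommand{\F}{\mathscr{F}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Beyond the Inverse Cubic Rate: Optimal Constrained Gradient Minimization via Dual Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated mirror descent minimizes a smooth convex function over a convex set in an arbitrary norm, and Yuan and Zhang showed that it reduces the squared gradient mapping at an inverse cubic rate. Optimal rates are known in Euclidean spaces and for unconstrained problems in $\ell_q$, but the constrained non-Euclidean case has been left open. We treat this case with a dual scheme whose Lyapunov function is built on the Fenchel--Young gap. It gives an inverse quartic rate for every norm, closed convex set and prox-function, with a factor linear in the regularity constant of the norm. For every order of smoothness, we then give an anytime method that improves the gradient bound of Yuan and Zhang by the average regret of online linear optimization in the norm. A lower bound shows that this gain is optimal up to a constant.
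\end{abstract}

\noindent\textbf{Keywords:} Mirror descent $\cdot$ Lyapunov functions $\cdot$ Gradient minimization $\cdot$ Oracle complexity

\section{Introduction}
Many large problems in learning are posed on sets such as the simplex, where the objective is well conditioned only in a non-Euclidean norm. The optimal value is rarely known, so a method is usually stopped when the optimality condition nearly holds. This raises the question of how fast the residual of that condition can be reduced.

We study the problem
\[
\min_{x\in C}f(x),
\]
in which $C$ is a closed convex subset of a normed space and $f$ is convex with $L$-Lipschitz gradient. Mirror descent \cite{ny83} adapts to the geometry through a prox-function $\varphi$ that is $\sigma$-strongly convex on $C$. Starting from $y_0=x_0$ and $z_0\in\partial\varphi(x_0)$, its accelerated form \cite{nesterov05} reads
\begin{equation}\label{eq:amd}
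\begin{split}
y_{k+1}&\in\argmin_{y\in C}\Big\{s\inner{\nabla f(x_k),y}+\tfrac12\norm{y-x_k}^2\Big\},\\
z_{k+1}&=z_k-\tfrac{(k+1)\sigma s}{2}\nabla f(x_k),\qquad
x_{k+1}=\tfrac{k+1}{k+3}y_{k+1}+\tfrac{2}{k+3}\nabla\varphi^*(z_{k+1}).
\end{split}
\end{equation}
Let $D=D_\varphi(x^*,x_0)$ be the Bregman divergence between a minimizer and the initial point. For $s=1/L$ one has \cite[Theorem 2]{nesterov05}, \cite[Corollary 5]{yz23}
\begin{equation}\label{eq:value}
f(y_k)-f(x^*)\le\frac{4LD}{\sigma k(k+1)}.
\end{equation}

Differential equations have become a standard guide to such schemes \cite{su16,krichene15,wibisono16}. Using high-resolution ODEs, Shi et al.\ \cite{shi22} found that Nesterov's Euclidean method reduces the squared gradient norm at the rate $O(1/k^3)$, which was sharpened to $o(1/k^3)$ in \cite{chen22}. Yuan and Zhang \cite{yz23} carried this over to any norm, set and prox-function. They proved
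\begin{equation}\label{eq:yz}
\min_{i\le k}\norm{y_{i+1}-x_i}^2=o\Big(\frac1{k^3}\Big),\qquad
\min_{i\le k}\norm{\nabla f(y_i)}_*^{\frac p{p-1}}=o\Big(\frac1{k^{p+1}}\Big),
\end{equation}
the first for \eqref{eq:amd} with $s<1/L$ and the second for the mirror descent of order $p$ from \cite{wibisono16}.

Methods designed for the gradient are faster in particular geometries. In Euclidean spaces the rate $1/k^4$ was reached up to a logarithm in \cite{nesterov12}, and exactly by running OGM-G after an accelerated method \cite{kf21,nggd21}. Constraints and higher orders are covered there by \cite{lee21,lan23,ji25}. For unconstrained problems in other norms, the regularization approach of \cite{dg24} was followed by the dual accelerated mirror descent of Kim et al.\ \cite{kim23}. Pelleriti et al.\ \cite{pelleriti26} recently obtained the optimal first-order exponents in every $\ell_q$ with $q<\infty$; see also \cite{yang26}. Both \cite{kim23} and \cite{pelleriti26} name the extension to constraints as an open direction. To our knowledge, \eqref{eq:yz} is still the best result stated for a general norm, set and prox-function.

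\subsection{Overview of contributions}
Call $(u,g)$ a \emph{certificate} if $u\in C$ and $g\in\nabla f(u)+N_C(u)$, where $N_C$ is the normal cone. We bound $\norm g_*$. This is the gradient norm when there is no constraint, and it dominates the gradient mapping in general (see \eqref{eq:mapping}).
\begin{itemize}
\item In Section \ref{sec:2} we show that the constrained gradient step, applied to $f$ minus a linear function, controls the Fenchel--Young gap. This lets us handle $C$ separately from the function that measures the gradient.
\item In Sections \ref{sec:ode} and \ref{sec:quartic} we give a high-resolution ODE and a constrained counterpart of the method of \cite{kim23}. Running it for $N$ steps after $N$ steps of \eqref{eq:amd} yields a certificate with
\[
\norm g_*^2\le\frac{256\,\kappa L^2D}{\sigma N^4}.
\]
The constant $\kappa$ depends only on the norm and never exceeds the dimension $d$. On the simplex with the entropy, the bound is $O(L^2\ln^2d/N^4)$, where the analysis of \cite{yz23} gives $O(L^2\ln d/N^3)$.
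\item In Sections \ref{sec:general} and \ref{sec:higher} we prove the main result, Theorem \ref{thm:main}. If $\nabla^{p-1}f$ is $L$-Lipschitz and $\varphi$ is $\sigma$-strongly convex of order $m$, then the first $k$ certificates of our method satisfy
\begin{equation}\label{eq:main}
\min_{i\le k}\|g^{(i)}\|_*\le c_{p,m}\,L\,\frac{\rho_k}{k}\left(\frac{D}{\sigma k^{m+1}}\right)^{\frac{p-1}{m}},
\end{equation}
and the same rate holds with a little $o$. Here $\rho_k\le\min\{k,\sqrt{\kappa k}\}$ is a regret bound for the norm. The trivial choice $\rho_k=k$ with $m=p$ gives back the rates \eqref{eq:yz}. The choice $\rho_k=\sqrt{\kappa k}$ improves them to $o(1/k^4)$ and $o\big(1/k^{p+1+p/(2p-2)}\big)$. The method uses no line search, no function values and no estimate of $D$, and it evaluates derivatives only in $C$.
\item In Section \ref{sec:lower} we show that \eqref{eq:main} is optimal in $\ell_q$ for all $p$ and all $m\le q\le\infty$, with no logarithmic gap. The linear dependence on $\kappa$ is optimal too.
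\end{itemize}
These results concern new schemes, built from subproblems of the same kind as those in \cite{yz23}. We claim no faster rate for the unmodified iteration \eqref{eq:amd}.

\subsection{Notations}
The space $E$ has finite dimension $d\ge1$ and norm $\norm\cdot$, and its dual $E^*$ has norm $\norm\cdot_*$. Derivatives are measured in the multilinear operator norm. We write $a'=a/(a-1)$ for the conjugate of an exponent $a>1$, and we read $c/0$ as $+\infty$ for $c>0$.

For an integer $p\ge2$, $f\in\F^{p-1}_L$ means that $f$ is convex on $C$, is $p-1$ times continuously differentiable near $C$, and $\nabla^{p-1}f$ is $L$-Lipschitz on $C$. We assume that $f$ has a minimizer $x^*$ on $C$. Every certificate $(u,g)$ satisfies $f(v)\ge f(u)+\inner{g,v-u}$ for all $v\in C$.

The prox-function $\varphi$ is closed and convex with domain $C$. It is $\sigma$-strongly convex of order $m\ge2$ if $\varphi(y)\ge\varphi(x)+\inner{z,y-x}+\frac\sigma m\norm{y-x}^m$ whenever $z\in\partial\varphi(x)$. Then the conjugate $\varphi^*$ is differentiable and $\nabla\varphi^*$ maps $E^*$ into $C$. Put
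\[
\D(z)=\varphi(x^*)+\varphi^*(z)-\inner{z,x^*}\ge0,\qquad D=\D(z_0)\ge\tfrac\sigma m\norm{x^*-x_0}^m .
\]
Conjugating the strong convexity inequality at $x=\nabla\varphi^*(z)$ gives
\begin{equation}\label{eq:conj}
\D(z+\xi)\le\D(z)+\inner{\xi,\nabla\varphi^*(z)-x^*}+\tfrac1{m'}\sigma^{-\frac1{m-1}}\norm\xi_*^{m'}.
\end{equation}

\section{The Tilted Gradient Step}\label{sec:2}
We first compare certificates with the quantity in \eqref{eq:yz}. Let $(u,g)$ be a certificate and let $u^+$ be the gradient step of \eqref{eq:amd} taken from $u$. Optimality of $u^+$ on the segment $[u,u^+]$ gives $\norm{u^+-u}^2\le s\inner{\nabla f(u),u-u^+}\le s\inner{g,u-u^+}$. Hence
\begin{equation}\label{eq:mapping}
\norm{u^+-u}\le s\norm g_* .
\end{equation}

Our schemes reach $f$ through a single operation. Let $f\in\F_L^{p-1}$, $x\in E$ and $r\in E^*$. Let $\hat x$ be a point of $C$ nearest to $x$, and let $P$ be the Taylor polynomial of $f$ of degree $p-1$ at $\hat x$. With $H=2^{p-1}L/(p-1)!$, take
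\begin{equation}\label{eq:sub}
u\in\argmin_{y\in C}\Big\{P(y)-\inner{r,y}+\frac{3H}{p}\norm{y-x}^p\Big\}.
\end{equation}
A minimizer exists by coercivity. Its optimality condition provides $\nu\in N_C(u)$ and $J\in E^*$ with
\begin{equation}\label{eq:kkt}
\nabla P(u)-r+\nu=3HJ,\qquad\inner{J,x-u}=\norm{x-u}^p,\qquad\norm J_*=\norm{x-u}^{p-1}.
\end{equation}
We define $\Step(x,r)$ to be the certificate $(u,g)$ with $g=\nabla f(u)+\nu$. The solver of \eqref{eq:sub} is thus asked to return its multiplier, and any solution of \eqref{eq:kkt} will do. For $p=2$, both \eqref{eq:sub} and the computation of $\hat x$ have the form of the first line of \eqref{eq:amd}, with a center that may lie outside $C$.

For $r=0$ and $C=E$, the next inequality is the step condition used in \cite{wibisono16,yz23}.

\begin{lemma}\label{lem:step}
Define $M>0$ by $M^{1-p}=4^pL/(p-1)!$. Then $(u,g)=\Step(x,r)$ satisfies
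\[
\inner{g-r,x-u}\ge M\norm{g-r}_*^{p'}.
\]
\end{lemma}
\begin{proof}
Since $u\in C$, we have $\norm{u-\hat x}\le2\norm{u-x}$. Taylor's formula then gives $\norm{\nabla f(u)-\nabla P(u)}_*\le H\norm{u-x}^{p-1}$. By \eqref{eq:kkt}, $g-r=3HJ+\nabla f(u)-\nabla P(u)$. Therefore
\[
\inner{g-r,x-u}\ge2H\norm{x-u}^p,\qquad\norm{g-r}_*\le4H\norm{x-u}^{p-1}.
\]
The claim follows because $2H/(4H)^{p'}=M$.
\end{proof}

Our dual Lyapunov functions measure how far $y$ is from minimizing the tilted objective $f-\inner{r,\cdot}$ on $C$. For $y,v\in C$ put
\[
\Phi_v(y,r)=f(y)-f(v)-\inner{r,y-v},\qquad\Phi(y,r)=\sup_{v\in C}\Phi_v(y,r)\ge0 .
\]
Thus $\Phi$ is the Fenchel--Young gap of $f$ restricted to $C$, and $\Phi(y,0)=f(y)-f(x^*)$. It need not be jointly convex, but it behaves well when both arguments move toward a certificate.

\begin{lemma}\label{lem:gap}
Let $(u,g)$ be a certificate, $y,v\in C$, $r\in E^*$ and $0\le\theta\le\gamma\le1$. Then
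\begin{equation}\label{eq:gap}
\Phi_v\big(y+\gamma(u-y),\,r+\theta(g-r)\big)\le(1-\theta)\big[\Phi_v(y,r)+\gamma\inner{g-r,u-y}\big].
\end{equation}
The same holds for $\Phi$ if $\Phi(y,r)<\infty$. Moreover,
\begin{equation}\label{eq:last}
\Phi_u(y,r)+\inner{g-r,u-y}\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
The left side of \eqref{eq:last} equals $B=f(y)-f(u)-\inner{g,y-u}\ge0$. We also have
\[
\Phi_v(u,g)\le0,\qquad\Phi_v(y,g)=\Phi_v(u,g)+B\le B,\qquad\Phi_v(u,r)=\Phi_v(y,r)+\inner{g-r,u-y}-B.
\]
The function $\Phi_v$ is convex in its first argument and affine in its second. So the left side of \eqref{eq:gap} is at most
\[
(1-\theta)\big[\Phi_v(y,r)+\gamma\inner{g-r,u-y}-\gamma B\big]+\theta(1-\gamma)B .
\]
The coefficient of $B$ is $\theta-\gamma\le0$, which proves \eqref{eq:gap}. Taking the supremum over $v$ gives the statement for $\Phi$.
\end{proof}

\section{Dual Accelerated Mirror Descent}\label{sec:3}
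\subsection{High-resolution ODE for the dual scheme}\label{sec:ode}
The mechanism is easiest to see in continuous time. In this subsection $C=E$ is Euclidean, and a continuously differentiable function $\psi$ measures the size of the gradient. For a horizon $T$, consider
\begin{equation}\label{eq:ode}
\dot X=-\frac{T-t}{2}\nabla\psi(R)-\sqrt s\,\big(\nabla f(X)-R\big),\qquad
\dot R=\frac{2}{T-t}\big(\nabla f(X)-R\big),\qquad R(0)=0 .
\end{equation}
For $s=0$ and $\psi=\frac12\norm\cdot_2^2$, this is the ODE of OGM-G \cite{suh22} up to a scaling of time. The term in $\sqrt s$ is a gradient correction in the sense of \cite{shi22,yz23}, taken for the tilted objective. For a fixed $v\in E$ let
\[
\E(t)=\frac{4\,\Phi_v(X,R)}{(T-t)^2}+\psi(R).
\]
Potentials weighted by the remaining time were used for OGM-G in \cite{lee21,dw22,suh22}.

\begin{theorem}\label{thm:ode}
Along every solution of \eqref{eq:ode} on $[0,T)$,
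\[
\dot\E(t)\le-\frac{4\sqrt s}{(T-t)^2}\norm{\nabla f(X)-R}_2^2 .
\]
\end{theorem}
\begin{proof}
Let $e=\nabla f(X)-R$. Convexity gives $\Phi_v(X,R)\le\inner{e,X-v}$. Hence
\[
\dot\E=\frac{8\,[\Phi_v(X,R)-\inner{e,X-v}]}{(T-t)^3}+\frac{4\langle e,\dot X\rangle}{(T-t)^2}+\frac{2\inner{e,\nabla\psi(R)}}{T-t}\le-\frac{4\sqrt s}{(T-t)^2}\norm e_2^2 .\qedhere
\]
\end{proof}

In discrete time we replace the correction term by $\Step$. It supplies the dissipation and also enforces the constraint, so $\psi$ does not have to be adapted to $C$.

\subsection{The discrete case with Lipschitz gradient}\label{sec:quartic}
We return to a general norm and a general set. For $q\ge2$, consider differentiable functions $\psi:E^*\to\mathbb R$ with
\begin{equation}\label{eq:psi}
\psi(r+\xi)\le\psi(r)+\inner{\xi,\nabla\psi(r)}+\frac\kappa{q'}\norm\xi_*^{q'}\qquad\text{for all }r,\xi\in E^*.
\end{equation}
We call $\psi$ a \emph{$(q,\kappa)$-potential} if in addition $\psi(0)=0$ and $\psi\ge\frac1{q'}\norm\cdot_*^{q'}$. For $q=2$, $\kappa$ plays the role of the regularity constant of \cite{jn08}. The following examples are standard. The first three rows use the $(a-1)$-smoothness of $\frac12\norm\cdot_a^2$ for $a\ge2$, which holds for vector and Schatten norms \cite{bcl94}. The last row uses John's theorem.
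\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
norm on $E$&$\psi(r)$&parameters\\\hline
$\ell_q$, $1<q\le2$&$\frac12\norm r_{q'}^2$&$(2,\,1/(q-1))$\\
$\ell_1$, $d\ge3$&$\frac12\norm r_{2\ln d}^2$&$(2,\,6\ln d)$\\
nuclear, $n\times n$, $n\ge3$&$\frac12\norm r_{S_{2\ln n}}^2$&$(2,\,6\ln n)$\\
$\ell_q$, $2\le q<\infty$&$\frac1{q'}\norm r_{q'}^{q'}$&$(q,\,2)$\\
arbitrary&a quadratic form&$(2,\,d)$\\\hline
\end{tabular}
\end{center}

Let $p=2$, so that $M=1/(16L)$, and let $\psi$ satisfy \eqref{eq:psi} with $q=2$. Fix $N\ge1$ and set $\tau_k=\frac2{N-k+1}$ and $w_k=\frac M{2\kappa}(N-k)(N-k+1)$. From $y_0\in C$ and $r_0=0$, iterate for $0\le k<N$:
\begin{equation}\label{eq:dual}
\begin{split}
x_k&=y_k-\tau_kw_k\nabla\psi(r_k),\\
(y_{k+1},g_{k+1})&=\Step(x_k,r_k),\\
r_{k+1}&=r_k+\tau_k(g_{k+1}-r_k).
\end{split}
\end{equation}
Since $\tau_{N-1}=1$, the scheme ends with $r_N=g_N$. We use the Lyapunov function
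\[
\E(k)=\frac{\Phi_{y_N}(y_k,r_k)}{w_k}+\psi(r_k)\quad(k<N),\qquad\E(N)=\psi(g_N).
\]

\begin{theorem}\label{thm:dual}
If $f\in\F_L^1$, then \eqref{eq:dual} satisfies $\E(k+1)\le\E(k)$ for $0\le k<N$. In particular,
\[
\psi(g_N)-\psi(0)\le\frac{32\,\kappa L\,[f(y_0)-f(y_N)]}{N(N+1)} .
\]
\end{theorem}

The proof is in Appendix \ref{app:dual}. Up to the constant, this is the guarantee proved in \cite{kim23} for $C=E$. As in \cite{nggd21,kim23}, we run the scheme after a method for function values.

\begin{corollary}\label{cor:quartic}
Let $f\in\F_L^1$, let $\varphi$ be $\sigma$-strongly convex on $C$, and let $\psi$ be a $(2,\kappa)$-potential. Run $N$ steps of \eqref{eq:amd} with $s=1/L$, and start \eqref{eq:dual} from the last $y$-iterate. The resulting certificate $(y_N,g_N)$ satisfies
\[
f(y_N)-f(x^*)\le\frac{4LD}{\sigma N(N+1)},\qquad\norm{g_N}_*^2\le\frac{256\,\kappa L^2D}{\sigma N^2(N+1)^2}.
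\]
\end{corollary}
\begin{proof}
The left side in Theorem \ref{thm:dual} is at least $\frac12\norm{g_N}_*^2\ge0$, so $f(y_N)\le f(y_0)$. Both bounds now follow from \eqref{eq:value} and $f(y_N)\ge f(x^*)$.
\end{proof}

\subsection{The general discrete case}\label{sec:general}
The proof of Theorem \ref{thm:dual} balances two quadratic terms. For other $p$ and $q$ the exponents differ, and for a norm such as $\ell_\infty$ there is no dimension-free potential. We deal with both points by clipping the increments of $r_k$. After that, the norm enters only through the following notion.

A \emph{rule with horizon $n$ and regret $\rho_n$} chooses each $h_i\in E$ as a function of $\xi_0,\dots,\xi_{i-1}$ in such a way that
\begin{equation}\label{eq:regret}
\Big\|\sum_{i<k}\xi_i\Big\|_*\le\sum_{i<k}\inner{\xi_i,h_i}+\rho_n\qquad\text{for all $k\le n$ and all $\xi_i$ with $\norm{\xi_i}_*\le1$.}
\end{equation}
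Any algorithm for online linear optimization on the unit ball is such a rule. Online learners were used to choose directions in nonconvex optimization in \cite{cmo23}. We fix one rule for each horizon, with $1\le\rho_1\le\rho_2\le\cdots$. The choice $h_i=0$ gives $\rho_n=n$ in every norm. The usual potential argument gives more.

\begin{lemma}\label{lem:regret}
If $\psi$ is a $(q,\kappa)$-potential, the rule $h_k=(\kappa n)^{-1/q}\nabla\psi(\sum_{i<k}\xi_i)$ has regret $\rho_n=(\kappa n)^{1/q'}$.
\end{lemma}
\begin{proof}
Let $\lambda=(\kappa n)^{-1/q}$ and $S=\sum_{i<k}\xi_i$. Young's inequality and \eqref{eq:psi} give
\[
\norm S_*\le\lambda\psi(S)+\frac{\lambda^{1-q}}q\le\sum_{i<k}\inner{\xi_i,h_i}+\frac{\lambda\kappa n}{q'}+\frac{\lambda^{1-q}}q .
\]
The last two terms add up to $(\kappa n)^{1/q'}$.
\end{proof}

The clipped scheme takes a point $y_0\in C$, an integer $N\ge1$ and a target $\varepsilon>0$. Put
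\[
\delta=\frac{\varepsilon}{2\rho_{2N}},\qquad W=\frac{NM}{\varepsilon}\Big(\frac{(N+1)\delta}{2}\Big)^{p'},\qquad
\tau_k=\frac2{n_k+1},\qquad w_k=W\frac{n_k(n_k+1)}{N(N+1)},
\]
where $n_k$ is a counter with $n_0=N$. Let $r_0=0$, and let $h_k$ be the answer of the rule with horizon $2N$ to the vectors $\xi_i=(r_{i+1}-r_i)/\delta$, $i<k$. As long as $n_k\ge1$ and $k<2N$, compute
\begin{equation}\label{eq:clipdual}
\begin{aligned}
(u_k,g_k)&=\Step(y_k-\tau_kw_kh_k,\;r_k),&\qquad\gamma_k&=\min\Big\{1,\frac{\delta}{\tau_k\norm{g_k-r_k}_*}\Big\},\\
y_{k+1}&=y_k+\gamma_k(u_k-y_k),&r_{k+1}&=r_k+\gamma_k\tau_k(g_k-r_k).
\end{aligned}
\end{equation}
If $\gamma_k=1$, set $n_{k+1}=n_k-1$. Otherwise the step is \emph{clipped} and $n_{k+1}=n_k$. In both cases $\norm{\xi_k}_*\le1$. The Lyapunov function is
\[
\E(k)=\frac{\Phi(y_k,r_k)}{w_k}+\sum_{i<k}\inner{r_{i+1}-r_i,h_i},
\]
where the first term is read as $0$ when $n_k=0$.

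\begin{theorem}\label{thm:clipdual}
If $f\in\F_L^{p-1}$, every step of \eqref{eq:clipdual} satisfies $\E(k+1)-\E(k)\le0$, and every clipped step satisfies $\E(k+1)-\E(k)\le-\varepsilon/N$.
\end{theorem}

The proof is in Appendix \ref{app:clipdual}. The theorem limits the number of clipped steps, which is why no line search is needed.

\begin{corollary}\label{cor:clipdual}
Let $f\in\F_L^{p-1}$ and suppose that
\[
\varepsilon\ge\frac{8\rho_{2N}}{N}\left(\frac{f(y_0)-f(x^*)}{MN}\right)^{1/p'}.
\]
Then the last certificate $(u,g)$ computed by \eqref{eq:clipdual} satisfies $\norm g_*\le\varepsilon$.
\end{corollary}
\begin{proof}
The assumption gives $W\varepsilon\ge NM\big(\frac{N\varepsilon}{4\rho_{2N}}\big)^{p'}\ge2[f(y_0)-f(x^*)]$, that is, $\E(0)\le\varepsilon/2$. Suppose the scheme stops after $K\le2N$ steps, $c$ of which are clipped. By \eqref{eq:regret} and $\Phi\ge0$, we have $\E(K)\ge\norm{r_K}_*-\varepsilon/2$. Theorem \ref{thm:clipdual} then gives
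\[
\norm{r_K}_*+c\,\varepsilon/N\le\varepsilon .
\]
So $c\le N$, and $n_K=0$ even if $K=2N$. The last step therefore has $\gamma_{K-1}=\tau_{K-1}=1$, and $g_{K-1}=r_K$.
\end{proof}

\subsection{Higher-order mirror descent}\label{sec:higher}
We now supply the starting point for \eqref{eq:clipdual} and remove the need to choose $N$ and $\varepsilon$. Let $\varphi$ be $\sigma$-strongly convex of order $m$. The primal phase is a Monteiro--Svaiter scheme \cite{ms13} with the damped update of Carmon et al.\ \cite{carmon22}, which Contreras et al.\ \cite{contreras24} extended to general norms. We use a version with a fixed clipping level. It has the property that failure to reach its target forces $\D$ to drop.

The phase takes $z\in E^*$, an integer $N\ge1$ and a length $\ell>0$. Put
\[
Q=2^{2m+3},\qquad b=2N\sigma\ell^m,\qquad\beta=\sigma\ell^{m-1},\qquad\eta=\frac\beta p\Big(\frac{NM}{Qb}\Big)^{1/p'}.
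\]
Start from $A_0=0$, $\zeta_0=z$ and $y_0=\nabla\varphi^*(z)$. For $0\le k<2N$, let $\hat a_k=(A_k^{1/p}+\eta)^p-A_k$ and $\tau_k=\hat a_k/(A_k+\hat a_k)$, and compute
\begin{equation}\label{eq:primal}
\begin{aligned}
x_k&=(1-\tau_k)y_k+\tau_k\nabla\varphi^*(\zeta_k),&\qquad(u_k,g_k)&=\Step(x_k,0),\\
a_k&=\min\{\hat a_k,\ \beta/\norm{g_k}_*\},&A_{k+1}&=A_k+a_k,\\
y_{k+1}&=y_k+\frac{a_k}{\tau_kA_{k+1}}(u_k-y_k),&\zeta_{k+1}&=\zeta_k-a_kg_k .
\end{aligned}
\end{equation}
A step is clipped if $a_k<\hat a_k$. The Lyapunov function has the form used in \cite{krichene15,yz23}:
\[
\E(k)=A_k[f(y_k)-f(x^*)]+\D(\zeta_k).
\]

\begin{theorem}\label{thm:primal}
If $f\in\F_L^{p-1}$, every step of \eqref{eq:primal} satisfies $\E(k+1)-\E(k)\le\frac b{2N}$, and every clipped step satisfies $\E(k+1)-\E(k)\le\frac b{2N}-\frac{Qb}N$.
\end{theorem}

The proof is in Appendix \ref{app:primal}.

\begin{corollary}\label{cor:primal}
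We have $\D(\zeta_{2N})\le\D(z)+b$. Moreover, at least one of the following holds:
\[
\D(\zeta_{2N})\le\D(z)-(Q-1)b,\qquad\qquad f(y_{2N})-f(x^*)\le\frac{(2pQ\ell)^p}{(MN)^{p-1}} .
\]
\end{corollary}
\begin{proof}
If $c$ steps are clipped, Theorem \ref{thm:primal} gives
\[
A_{2N}[f(y_{2N})-f(x^*)]+cQb/N\le\D(z)-\D(\zeta_{2N})+b .
\]
The left side is nonnegative, which proves the first claim. If the first alternative fails, the right side is less than $Qb$, so $c<N$. Each unclipped step raises $A_k^{1/p}$ by $\eta$, so $A_{2N}\ge(N\eta)^p$. Thus
\[
f(y_{2N})-f(x^*)\le\frac{Qb}{(N\eta)^p}=\Big(\frac{pQb}{N\beta}\Big)^p(MN)^{1-p},
\]
and $b/(N\beta)=2\ell$.
\end{proof}

The complete method is as follows. Compute $(u,g)=\Step(x_0,0)$ and stop if $g=0$. Otherwise set $\ell_0=M\norm g_*^{1/(p-1)}$ and $z^0=z_0$. For $j=0,1,2,\dots$, perform the following round with $N_j=2^j$.
\begin{enumerate}
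\item Run \eqref{eq:primal} with $(z^j,N_j,\ell_j)$, and let $z^{j+1}$ be its last $\zeta$-iterate.
\item From its last $y$-iterate, run \eqref{eq:clipdual} with $N_j$ and the target
\[
\varepsilon_j=\frac{8\rho_{2N_j}}{N_j}\Big(\frac{2pQ\ell_j}{MN_j}\Big)^{p-1}.
\]
\item If the last certificate has $\norm g_*\le\varepsilon_j$, the round is a \emph{success} and $\ell_{j+1}=\ell_j/2$. Otherwise it is a \emph{failure} and $\ell_{j+1}=4\ell_j$.
\end{enumerate}
Let $(u^{(i)},g^{(i)})$ be the result of the $i$-th call of $\Step$, counted over the whole run.

\begin{theorem}\label{thm:main}
Let $C$ be a closed convex subset of a finite-dimensional normed space, let $f\in\F_L^{p-1}$, and let $\varphi$ be $\sigma$-strongly convex of order $m$ on $C$. There is a constant $c_{p,m}$, depending only on $p$ and $m$, such that for every $k\ge2$
\[
\min_{i\le k}\|g^{(i)}\|_*\le c_{p,m}\,L\,\frac{\rho_k}{k}\left(\frac{D_\varphi(x^*,x_0)}{\sigma k^{m+1}}\right)^{\frac{p-1}{m}}.
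\]
In addition, as $k\to\infty$,
\[
\min_{i\le k}\|g^{(i)}\|_*=o\Big(\frac{\rho_k}{k}\,k^{-\frac{(p-1)(m+1)}{m}}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. For $m=p$, the setting of \cite{yz23}, the gain over \eqref{eq:yz} in the unsquared norm is the factor $\rho_k/k$. By Lemma \ref{lem:regret}, this factor can be taken to be $\sqrt{d/k}$ in any norm, $\sqrt{6\ln d/k}$ in $\ell_1$, and $2k^{-1/q}$ in $\ell_q$ for $q\ge2$.

In $\ell_q$ with $1<q<\infty$ and $m=\max\{2,q\}$, the rate is $o(k^{-(p-1+p/m)})$ on every closed convex set. This contains the exponent of \cite{pelleriti26} for unconstrained problems with $p=2$, and the exponent of \cite{ji25} for $q=2$.

\subsection{Optimality of the rate}\label{sec:lower}
Consider deterministic methods that choose each query from the values and all derivatives of $f$ at the earlier queries. The output counts as a query. We use the resisting oracle of \cite{ny83,gn15}. Its higher-order versions in \cite{garg21,contreras24} lose logarithmic factors, which we avoid by nesting a one-sided smooth maximum.

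\begin{theorem}\label{thm:lower}
Let $E=C=\mathbb R^N$ carry a norm with $\norm\cdot_\infty\le\norm\cdot\le\norm\cdot_m$, and let $\mu$ be the largest norm of a vector in $\{-1,1\}^N$. Take $x_0=0$ and $\varphi=\frac1m\norm\cdot_m^m$, for which $\sigma=2^{2-m}$. For every $L,D>0$ and every deterministic method, there is an $f\in\F_L^{p-1}$ with a minimizer $x^*$ such that $D_\varphi(x^*,x_0)=D$ and the first $N$ queries satisfy
\[
\min_{1\le t\le N}\norm{\nabla f(x_t)}_*\ge\tilde c_{p,m}\,\frac L\mu\left(\frac{D}{\sigma N^{m+1}}\right)^{\frac{p-1}m},
\]
where $\tilde c_{p,m}>0$ depends only on $p$ and $m$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. A call of $\Step$ makes two queries, so the bound is directly comparable with Theorem \ref{thm:main}.

For $\ell_q$ with $m\le q\le\infty$ we have $1/\mu=N^{-1/q}$ and $\rho_N/N\le2N^{-1/q}$. The two bounds then agree up to a constant that does not depend on $q$.

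For $p=m=2$ and $1\le\kappa\le N$, take $\norm x=\max\{\norm x_\infty,\kappa^{-1/2}\norm x_2\}$. Then $\norm r_2\le\norm r_*\le\sqrt\kappa\norm r_2$, so $\frac\kappa2\norm\cdot_2^2$ is a $(2,\kappa)$-potential, and $\mu^{-2}=\kappa/N$. The bound of Corollary \ref{cor:quartic} is therefore optimal in all its parameters. At $\kappa=N$ it becomes inverse cubic. Hence any uniform improvement of the order in \eqref{eq:yz} has to depend on the norm.

\section{Discussion}
We obtained an inverse quartic rate for the squared residual of constrained problems in an arbitrary norm, together with its analogue at every order of smoothness. The set enters through the gradient step, the initial distance through the prox-function, and the measure of the residual through a regret bound. The rates of \cite{yz23} correspond to linear regret, which is the worst case over all norms.

Several questions remain. The method needs $L$ and exact solutions of \eqref{eq:kkt}, and we did not optimize $c_{p,m}$, which is large. The lower bound concerns deterministic methods in a dimension that grows with the number of queries. It does not say that $\rho_k$ determines the best rate for each individual norm and set, and it would be interesting to identify the quantity that does.

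\appendix
\section{The Proofs in Section \ref{sec:3}}
\subsection{The Proof of Theorem \ref{thm:dual}}\label{app:dual}
Write $e=g_{k+1}-r_k$ and $n=N-k$.

Step 1: Split the difference. We have $\E(k+1)-\E(k)=\mathrm I+\mathrm{II}$, where $\mathrm I$ is the change of the gap term and $\mathrm{II}=\psi(r_{k+1})-\psi(r_k)$.

Step 2: Bound the two parts. For $k<N-1$, apply \eqref{eq:gap} with $\gamma=1$ and $\theta=\tau_k$, and divide by $w_{k+1}=(1-\tau_k)w_k$. For $k=N-1$, apply \eqref{eq:last} with $u=y_N$. In both cases $\mathrm I\le\inner{e,y_{k+1}-y_k}/w_k$. The definition of $x_k$ and Lemma \ref{lem:step} then give
\[
\mathrm I\le-\tau_k\inner{e,\nabla\psi(r_k)}-\frac M{w_k}\norm e_*^2 .
\]
By \eqref{eq:psi}, $\mathrm{II}\le\tau_k\inner{e,\nabla\psi(r_k)}+\frac{\kappa\tau_k^2}2\norm e_*^2$.

Step 3: Add the bounds. We get
\[
\E(k+1)-\E(k)\le\Big(\frac{2\kappa}{(n+1)^2}-\frac{2\kappa}{n(n+1)}\Big)\norm e_*^2\le0 .
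\]
Finally, $\E(0)=[f(y_0)-f(y_N)]/w_0+\psi(0)$ and $w_0=N(N+1)/(32\kappa L)$. \qed

\subsection{The Proof of Theorem \ref{thm:clipdual}}\label{app:clipdual}
Write $e=g_k-r_k$ and $U=\Phi(y_k,r_k)+\gamma_k\inner{e,u_k-y_k}$. The gap $\Phi(y_0,r_0)$ is finite, and Lemma \ref{lem:gap} keeps it finite at every step.

Step 1: The first term of $\E(k+1)$ is at most $U/w_k$. Suppose first that $\gamma_k\tau_k<1$, so that $n_{k+1}\ge1$. Lemma \ref{lem:gap} with $\theta=\gamma_k\tau_k\le\gamma_k$ gives
\[
0\le\Phi(y_{k+1},r_{k+1})\le(1-\gamma_k\tau_k)U .
\]
We have $w_{k+1}=(1-\tau_k)w_k$ if $\gamma_k=1$, and $w_{k+1}=w_k$ otherwise. So $w_{k+1}\ge(1-\gamma_k\tau_k)w_k$, and the claim follows. If $\gamma_k\tau_k=1$, then $n_{k+1}=0$ and the term is zero, while $U\ge0$ by \eqref{eq:last}.

Step 2: Bound the difference. By Lemma \ref{lem:step},
\[
\inner{e,u_k-y_k}\le-\tau_kw_k\inner{e,h_k}-M\norm e_*^{p'} .
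\]
The sum in $\E$ increases by $\gamma_k\tau_k\inner{e,h_k}$. Together with Step 1, this gives
\[
\E(k+1)-\E(k)\le-\frac{\gamma_kM}{w_k}\norm e_*^{p'}\le0 .
\]

Step 3: Clipped steps. If $\gamma_k<1$, then $\gamma_k\norm e_*=\delta/\tau_k<\norm e_*$, so $\gamma_k\norm e_*^{p'}\ge(\delta/\tau_k)^{p'}$. The product $\tau_k^{p'}w_k$ is a constant multiple of $\frac{n_k}{n_k+1}(n_k+1)^{2-p'}$, which increases with $n_k$ because $p'\le2$. Hence $\tau_k^{p'}w_k\le\tau_0^{p'}W$, and
\[
\frac{\gamma_kM}{w_k}\norm e_*^{p'}\ge\frac MW\Big(\frac{(N+1)\delta}2\Big)^{p'}=\frac\varepsilon N .
\]
This proves the second claim. \qed

\subsection{The Proof of Theorem \ref{thm:primal}}\label{app:primal}
Write $\Delta_k=f(y_k)-f(x^*)$, $v_k=\nabla\varphi^*(\zeta_k)$ and $\gamma_k=a_k/(\tau_kA_{k+1})$. The map $a\mapsto a/(A_k+a)$ is nondecreasing and $0<a_k\le\hat a_k$. So $0<\gamma_k\le1$, and all $y_k$ lie in $C$.

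Step 1: The function value. Apply the certificate inequality for $(u_k,g_k)$ at $y_k$ and at $x^*$, with weights $1-\tau_k$ and $\tau_k$. This gives
\[
f(u_k)-f(x^*)\le(1-\tau_k)\Delta_k+\tau_k\inner{g_k,v_k-x^*}+\inner{g_k,u_k-x_k}.
\]
By convexity, $\Delta_{k+1}\le(1-\gamma_k)\Delta_k+\gamma_k[f(u_k)-f(x^*)]$. Multiply by $A_{k+1}$, and use $A_{k+1}\gamma_k\tau_k=a_k$ and Lemma \ref{lem:step}:
\[
A_{k+1}\Delta_{k+1}\le A_k\Delta_k+a_k\inner{g_k,v_k-x^*}-\frac{a_kM}{\tau_k}\norm{g_k}_*^{p'} .
\]

Step 2: The divergence. We have $\norm{a_kg_k}_*\le\beta$ and $\sigma^{-1/(m-1)}\beta^{m'}=\sigma\ell^m=\frac b{2N}$. So \eqref{eq:conj} gives $\D(\zeta_{k+1})\le\D(\zeta_k)-a_k\inner{g_k,v_k-x^*}+\frac b{2N}$. Adding Step 1,
\[
\E(k+1)-\E(k)\le\frac b{2N}-\frac{a_kM}{\tau_k}\norm{g_k}_*^{p'} .
\]

Step 3: Clipped steps. Here $a_k\norm{g_k}_*=\beta$ and $\norm{g_k}_*>\beta/\hat a_k$. The mean value theorem gives $\hat a_k\le p\eta(A_k+\hat a_k)^{1/p'}$. Therefore
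\[
\frac{a_kM}{\tau_k}\norm{g_k}_*^{p'}\ge M\beta^{p'}\,\frac{A_k+\hat a_k}{\hat a_k^{p'}}\ge M\Big(\frac\beta{p\eta}\Big)^{p'}=\frac{Qb}N .
\]
This proves the second claim. \qed

\subsection{The Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume that the first certificate $(u,g)$ has $g\ne0$. Let $b_j=2N_j\sigma\ell_j^m$. We use a Lyapunov function indexed by the rounds,
\[
\E(j)=\D(z^j)+4b_j\ge0 .
\]

Step 1: The initial value. We have $\inner{g,x^*-u}\le f(x^*)-f(u)\le0$. So Lemma \ref{lem:step} gives
\[
M\norm g_*^{p'}\le\inner{g,x_0-u}\le\inner{g,x_0-x^*}\le\norm g_*\norm{x_0-x^*}.
\]
Thus $\ell_0\le\norm{x_0-x^*}$, $b_0\le2mD$ and $\E(0)\le(1+8m)D$.

Step 2: We show that $\E(j+1)-\E(j)\le-b_j$. After a success, $b_{j+1}=2^{1-m}b_j\le b_j/2$. Corollary \ref{cor:primal} then gives $\E(j+1)\le\D(z^j)+3b_j$, as required.

The second alternative of Corollary \ref{cor:primal} is exactly the assumption of Corollary \ref{cor:clipdual} with $\varepsilon=\varepsilon_j$, so it forces a success. After a failure the first alternative must therefore hold. In that case $b_{j+1}=2^{2m+1}b_j=Qb_j/4$, and
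\[
\E(j+1)\le\D(z^j)-(Q-1)b_j+Qb_j=\E(j)-3b_j .
\]
Summing over the rounds, we obtain
\begin{equation}\label{eq:sum}
\sum_{j\ge0}b_j\le(1+8m)D .
\end{equation}

Step 3: Before round $j$, a certificate of norm at most $4^p\varepsilon_j$ has been found. For $j=0$ this follows from $\norm g_*=(\ell_0/M)^{p-1}\le\varepsilon_0$. Since $\rho_n$ is nondecreasing,
\[
\frac{\varepsilon_{j+1}}{\varepsilon_j}\ge\frac12\Big(\frac{\ell_{j+1}}{2\ell_j}\Big)^{p-1}.
\]
After a failure this ratio is at least $2^{p-2}\ge1$, so the earlier certificate suffices. After a success the ratio is at least $4^{-p}$, and the round has produced a certificate of norm at most $\varepsilon_j$. The claim follows by induction.

Step 4: From rounds to calls. At most $1+\sum_{i<j}4N_i=4N_j-3$ calls precede round $j$. Given $k\ge2$, take the largest $j$ with $4N_j-3\le k$. Then $N_j>k/8$ and $2N_j\le k$. Substituting $\ell_j=(b_j/(2N_j\sigma))^{1/m}$ in Step 3 gives
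\[
\min_{i\le k}\|g^{(i)}\|_*\le4^p\cdot8\,(2pQ)^{p-1}M^{1-p}\,\frac{\rho_k}{N_j}\left(\frac{b_j}{2\sigma N_j^{m+1}}\right)^{\frac{p-1}m}.
\]
Recall that $M^{1-p}=4^pL/(p-1)!$. By \eqref{eq:sum}, $b_j\le(1+8m)D$, which proves the first statement. Also $b_j\to0$, and $j\to\infty$ as $k\to\infty$, which proves the second. \qed

\subsection{The Proof of Theorem \ref{thm:lower}}\label{app:lower}
The statement is invariant under $f\mapsto\lambda_1f(\lambda_2\,\cdot)$ with $\lambda_1,\lambda_2>0$. It therefore suffices to prove it for one pair $(L,D)$ that does not depend on the method.

Step 1: A one-sided smooth maximum. Fix a $C^\infty$ probability density $\pi$ with mean zero that vanishes on $[1,\infty)$ and is a positive multiple of $\exp(t)$ near $-\infty$. One is obtained by mixing a density on $(-\infty,0)$ that has this tail with a bump in $(0,1)$. Put
\[
\omega(t)=\int\max\{t-a,0\}\,\pi(a)\,da .
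\]
Then $\omega$ is smooth and convex, $0<\omega'\le1$, $\omega(t)\ge\max\{t,0\}$, and $\omega(t)=t$ for $t\ge1$. Near $-\infty$ it is a multiple of $\exp(t)$. Hence there are constants $c_n$ such that
\begin{equation}\label{eq:omega}
\omega(t)\le c_0\exp(t),\qquad|\omega^{(n)}(t)|\le c_n\,\omega'(t)\qquad(t\in\mathbb R,\ n\ge2).
\end{equation}
The function $\Omega(a,b)=b+\omega(a-b)$ is convex and nondecreasing in each argument. It is at least $\max\{a,b\}$, and it equals $a$ when $a\ge b+1$.

Fix also a smooth convex $\chi$ with $\chi'=0$ on $(-\infty,-1]$ and $\chi'=1$ on $[0,\infty)$. For an ordering $j_1,\dots,j_N$ of the coordinates and signs $\epsilon\in\{-1,1\}^N$, define
\[
\alpha_i(x)=\epsilon_{j_i}x_{j_i}+2(N-i),\qquad F_{N+1}=-2,\qquad F_i=\Omega(\alpha_i,F_{i+1}),\qquad f=\chi\circ F_1 .
\]
All these functions are smooth and convex.

Step 2: Bound the derivatives. In this step derivatives are measured with respect to $\norm\cdot_\infty$, and $\omega'$ is evaluated at $\alpha_i-F_{i+1}$. We show by induction on $n$ that $\norm{\nabla^nF_i}\le K_n$, where $K_n$ depends only on $n$. The identity
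\begin{equation}\label{eq:grad}
\nabla F_i=\omega'\,\nabla\alpha_i+(1-\omega')\nabla F_{i+1}
\end{equation}
gives $K_1=1$. For $n\ge2$, Fa\`a di Bruno's formula gives $\nabla^nF_i=(1-\omega')\nabla^nF_{i+1}+G_i$. Each term of $G_i$ is some $\omega^{(l)}$ with $l\ge2$, multiplied by derivatives of $\alpha_i-F_{i+1}$ of orders between $1$ and $n-1$. By \eqref{eq:omega} and the induction hypothesis, $\norm{G_i}\le K_n\omega'$ for some $K_n$ depending only on $n$. Thus
\[
\norm{\nabla^nF_i}\le(1-\omega')\norm{\nabla^nF_{i+1}}+\omega'K_n,
\]
and downward induction on $i$ proves the claim. By the chain rule, $\norm{\nabla^pf}\le L$ for a constant $L$ depending only on $p$. The bound persists for the larger norm $\norm\cdot$, so $f\in\F_L^{p-1}$.

Step 3: Answer the queries. Given $x_t$, let $j_t$ be an unused coordinate at which $x_t$ has the largest absolute value. Let $\epsilon_{j_t}$ be the sign of that entry, with either sign allowed if it is zero. Then $\alpha_t(x_t)\ge2(N-t)$. Whatever the later choices are,
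\[
\alpha_i(x_t)\le\alpha_t(x_t)-2(i-t)\quad(t<i\le N),\qquad F_{N+1}\le\alpha_t(x_t)-2(N+1-t).
\]
Since $\Omega$ is monotone and $\Omega(a,a-2)=a$, downward induction gives $F_{t+1}(x_t)\le\alpha_t(x_t)-2$. Hence $F_t=\alpha_t$ near $x_t$. The value and derivatives of $f$ at $x_t$ are therefore determined by $\alpha_1,\dots,\alpha_t$, and the answers are consistent with the final $f$.

Step 4: The gradients. We have $F_1(x_t)\ge F_t(x_t)=\alpha_t(x_t)\ge0$, so $\nabla f(x_t)=\nabla F_1(x_t)$. By \eqref{eq:grad} and Step 3, this is a convex combination of $\nabla\alpha_1,\dots,\nabla\alpha_t$. Thus $\inner{\nabla f(x_t),\epsilon}=1$, and $\norm{\nabla f(x_t)}_*\ge1/\mu$.

Step 5: The minimizer. Let $x^*=-(2+c_0)N\epsilon$. Since $F_{i+1}\ge-2$, we have $\alpha_i(x^*)-F_{i+1}(x^*)\le-c_0N$ for all $i$. By \eqref{eq:omega},
\[
F_1(x^*)=-2+\sum_{i=1}^N\omega\big(\alpha_i(x^*)-F_{i+1}(x^*)\big)\le-2+c_0N\exp(-c_0N)\le-1 .
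\]
So $\nabla f(x^*)=0$, and $D=\varphi(x^*)=(2+c_0)^mN^{m+1}/m$. The quantity $L\,(D/(\sigma N^{m+1}))^{(p-1)/m}$ then depends only on $p$ and $m$, and Step 4 completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{bcl94} K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{carmon22} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. \emph{NeurIPS}, 2022.
\bibitem{chen22} S. Chen, B. Shi, Y. Yuan. Gradient norm minimization of Nesterov acceleration: $o(1/k^3)$. arXiv preprint, 2022.
\bibitem{contreras24} J. P. Contreras, C. Guzm\'an, D. Mart\'inez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987.
\bibitem{cmo23} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
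\bibitem{dg24} J. Diakonikolas, C. Guzm\'an. Complementary composite minimization, small gradients in general norms, and applications. \emph{Math. Program.} 208, 2024.
\bibitem{dw22} J. Diakonikolas, P. Wang. Potential function-based framework for minimizing gradients in convex and min-max optimization. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{garg21} A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. \emph{NeurIPS}, 2021.
\bibitem{gn15} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{ji25} Y. Ji, G. Lan. High-order accumulative regularization for gradient minimization in convex programming. arXiv:2511.03723.
\bibitem{jn08} A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv preprint, 2008.
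\bibitem{kf21} D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.} 188, 2021.
\bibitem{kim23} J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, E. K. Ryu. Mirror duality in convex optimization. arXiv:2311.17296.
\bibitem{krichene15} W. Krichene, A. Bayen, P. Bartlett. Accelerated mirror descent in continuous and discrete time. \emph{NeurIPS}, 2015.
\bibitem{lan23} G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
\bibitem{lee21} J. Lee, C. Park, E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. \emph{NeurIPS}, 2021.
\bibitem{ms13} R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.} 23, 2013.
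\bibitem{ny83} A. Nemirovsky, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov05} Y. Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.} 103, 2005.
\bibitem{nesterov12} Y. Nesterov. How to make the gradients small. \emph{Optima} 88, 2012.
\bibitem{nggd21} Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optim. Methods Softw.} 36, 2021.
\bibitem{pelleriti26} N. Pelleriti, M. Shiran, D. Mart\'inez-Rubio, M. Zimmer, S. Pokutta. Optimal gradient-norm minimization in non-Euclidean H\"older-smooth convex optimization. arXiv:2609.01122.
\bibitem{shi22} B. Shi, S. Du, M. Jordan, W. Su. Understanding the acceleration phenomenon via high-resolution differential equations. \emph{Math. Program.} 195, 2022.
\bibitem{su16} W. Su, S. Boyd, E. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.} 17, 2016.
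\bibitem{suh22} J. Suh, G. Roh, E. K. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. \emph{ICML}, 2022.
\bibitem{wibisono16} A. Wibisono, A. Wilson, M. Jordan. A variational perspective on accelerated methods in optimization. \emph{Proc. Natl. Acad. Sci.} 113, 2016.
\bibitem{yang26} S. Yang, Y. Yang. Optimal parameter-free gradient minimization in $\ell_p$ geometry. arXiv:2608.26688.
\bibitem{yz23} Y. Yuan, Y. Zhang. Analysis accelerated mirror descent via high-resolution ODEs. arXiv preprint, August 2023.
\end{thebibliography}

\end{document}
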